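# SWIL: Characterizing Efficient Imitation of Linear Policies from Noisy Confidence Scores, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Imperfect demonstrations often come with noisy confidence scores. We determine when such scores can be used in polynomial time. An annotator is modeled by two known convex sets of score distributions, one for optimal and one for non-optimal state-action pairs. Let $1/\Delta(t)$ be the number of scores needed to detect a fraction $t$ of optimal pairs among non-optimal ones. Suppose a deterministic expert is linear in $d$ features and contributes a fraction $\eta$ of otherwise arbitrary demonstrations. Signed Weighting Imitation Learning (SWIL) reaches action error $\varepsilon$ with about $1/\Delta(\eta\varepsilon)$ scores. Under the Learning with Errors (LWE) assumption, no polynomial-time learner can use fewer. The bounds match up to logarithms and $\mathrm{poly}(d)$ factors inside and outside $\Delta$, and the lower bound applies to inverse-polynomial $\eta\varepsilon\le d^{-6}$. Consequently, on a finite rating scale the cost is linear in $1/(\eta\varepsilon)$, quadratic, or beyond polynomial time. When the underlying confidences vary over intervals, Laplace noise has quadratic cost, whereas Gaussian noise has superpolynomial cost. We also show, under LWE, that imitating a nonnegatively reweighted distribution can be intractable where signed weights succeed.

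## 1 Introduction

Imitation learning builds a policy from demonstrations, many of which may be non-optimal. Wu et al. (2019) have an annotator assign confidence scores, and their method 2IWIL imitates the confidence-weighted data. Liu et al. (2025) observe that a frequent non-optimal action can outweigh a rare optimal one even after this reweighting. Their method, PN-GAIL, counters such *preferences* of the demonstrator with a negative risk. They also note that annotators' standards vary, and they test robustness by adding clipped Gaussian noise to the scores.

This leaves a basic question open. *For which annotators can an optimal policy be learned efficiently, whatever the demonstrator's preferences, and how many scores does it take?*

Without the word "efficiently", the answer is simple. If scores carry a constant amount of information about optimality, then $\tilde O(d/(\eta\varepsilon))$ of them suffice for a linear expert (Proposition 3.1). That bound requires minimizing a nonconvex empirical error, and it does not distinguish one informative annotator from another.

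For efficient learners, annotators differ greatly, and the difference is captured by a detection problem that involves no states, actions or features. Writing $n_\star=1/(\eta\varepsilon)$ and suppressing $\mathrm{poly}(d)$ and logarithmic factors, we obtain the following under LWE.

| Annotator (Section 5) | $\Delta(t)$ for small $t$ | Scores for an efficient learner |
|---|---|---|
| Binary flags without false positives | $\Theta(t)$ | $n_\star$ |
| Binary flags with known nonzero error rates | $\Theta(t^2)$ | $n_\star^2$ |
| Varying confidence plus Laplace noise | $\Theta(t^2)$ | $n_\star^2$ |
| Varying confidence plus Gaussian noise | $t^{\Theta(\log\log(1/t))}$ | superpolynomial, at most $n_\star^{O(\log\log n_\star)}$ |
| Flags whose false-positive rate varies in an interval | $0$ | no number suffices |

Our contributions are as follows.

1. For every annotator, we construct a signed weight that nearly cancels the non-optimal data. It converts any distribution-free statistical query learner for clean demonstrations into a learner for imperfect ones (Theorems 4.1 and 4.2).
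2. For every annotator, we prove under LWE that this method is optimal for linear experts, up to the factors above (Theorem 4.3). The lower bound permits unlabeled demonstrations, environment interaction and adaptive selection of the demonstrations to score.
3. We separate signed from nonnegative weighting under LWE (Theorem 4.4). We also compute $\Delta$ for all finite scales and for Laplace and Gaussian noise (Theorems 5.1 and 5.2).

## 2 Related Work

**Imitation from imperfect demonstrations.** 2IWIL, PN-GAIL, CAIL (Zhang et al., 2021) and UID (Wang et al., 2023) adapt imitation objectives such as GAIL (Ho & Ermon, 2016) to data of mixed quality. The analysis of PN-GAIL describes its optimal discriminator and bounds the estimation error of its confidence classifier. It gives no running-time or policy-error bound. Zhao & Zhu (2023) study the statistical value of soft labels, and Sriraman et al. (2026) study noisy expert feedback.

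**Learning with label noise.** Signed corrections for a known noise channel are classical (Kearns, 1998; Natarajan et al., 2013; van Rooyen & Williamson, 2018). The closest computational results concern halfspaces with binary labels. A constant flip rate admits polynomial-time learning (Blum et al., 1998; Cohen, 1997). Diakonikolas et al. (2023) show a quadratic sample barrier there for statistical query algorithms and low-degree tests. A varying flip rate, known as Massart noise, admits efficient learning down to the noise bound (Diakonikolas et al., 2019). Substantially smaller error is hard under subexponential LWE (Diakonikolas et al., 2022). These results anticipate two rows of our table. We know of no earlier characterization for arbitrary score spaces and arbitrary sets of score distributions.

**Techniques.** Our weight comes from minimax testing between convex sets (Birgé, 1984). The modulus $\Delta$ is related to irreducibility in mixture proportion estimation (Blanchard et al., 2010). The algorithm uses boosting by majority (Freund, 1995; Aslam & Decatur, 1993). The reduction lifts LWE samples to Euclidean space, as in Gupte et al. (2022), and mixes several periods, as in Diakonikolas & Kane (2022) and Diakonikolas et al. (2022). Our periods are random primes, so each sample carries a fingerprint of the optimal action in the sense of Karp & Rabin (1987). This lets one reduction serve every annotator.

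## 3 Preliminaries

**Imperfect demonstrations.** Consider a Markov decision process with a finite action set $\mathcal A$, discount $\gamma$, unobserved rewards in $[0,1]$ and a deterministic optimal policy $\pi^*$. Let $\rho^*$ be its normalized occupancy measure. A pair $x=(s,a)$ is *optimal* if $a=\pi^*(s)$. Demonstrations are drawn independently from
$$p=\eta\rho^*+(1-\eta)p_{\rm non},$$
where $\eta$ is known and $p_{\rm non}$ is arbitrary. We seek a policy with small
$$\mathrm{err}(\pi)=\Pr_{(s,a)\sim\rho^*}[\pi(s)\ne a].$$
By the performance difference lemma, its return is within $\mathrm{err}(\pi)/(1-\gamma)^2$ of the optimum.

**Annotators.** An annotator is a pair $(K_0,K_1)$ of nonempty convex sets of distributions on a score space $\mathcal Y$, all dominated by one $\sigma$-finite measure. A scored demonstration $x$ receives one independent score $y\sim Q_x$. Here $Q_x\in K_1$ if $x$ is optimal, and $Q_x\in K_0$ otherwise. The learner knows the two sets, but the map $x\mapsto Q_x$ is unknown and arbitrary. Scores need not be calibrated probabilities. We write $Q(h)=\int h\,dQ$.

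**Policies.** Given features $\phi(s,a)\in\mathbb R^d$ with $d\ge2$, let $\pi_\theta(s)=\arg\max_a\langle\theta,\phi(s,a)\rangle$, with fixed tie-breaking. The expert is *linear* if some $\theta^*$ with $\|\theta^*\|\le1$ satisfies
$$\langle\theta^*,v\rangle>2^{-d}\|v\|\quad\text{for all } v=\phi(s,\pi^*(s))-\phi(s,a),\ a\ne\pi^*(s).$$
The exponentially small margin serves to bound numerical precision.

A *$(k,\tau)$ statistical query (SQ) learner* makes at most $k$ adaptive queries $f(x)\in[-1,1]$ to a distribution $\nu$ on optimal pairs. Each answer is within $\tau\le1$ of $\nu(f)$. For every such $\nu$, it must return a deterministic policy with error at most $1/4$ under $\nu$.

**Computation.** Upper bounds count arithmetic operations and evaluations of $\phi$ and of a weight $W(y)$. This weight is a function of one score, fixed before any data are seen. Lower bounds apply to Boolean circuits and allow any encoding of a score, including one that contains $W(y)$. The output may be any efficiently evaluable policy.

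**Assumption (LWE).** *There are distributions $\chi_n$ on the integers in $[-n,n]$ with the following property. Let $q\ge n^2$ be any polynomially bounded prime modulus, and draw $w\sim\chi_n^n$. Polynomial-size circuits have advantage $o(1)$ in distinguishing independent samples $(u,\langle u,w\rangle+e\bmod q)$ from uniform samples, where $u$ is uniform in $\mathbb Z_q^n$ and $e\sim\chi_n$.*

This is the standard short-secret form of LWE (Regev, 2009; Applebaum et al., 2009). *Quasi-polynomial LWE* allows quasi-polynomial modulus and circuit size.

The statistical benchmark follows from known results.

**Proposition 3.1.** *Suppose some $h:\mathcal Y\to[-1,1]$ has mean at least $g>0$ on $K_1$ and at most $-g$ on $K_0$. With unlimited computation, $\tilde O(d/(g^2\eta\varepsilon))$ scores suffice to learn a linear expert to error $\varepsilon$ with probability $2/3$.*

## 4 Approach

We first motivate signed weights, then construct them and prove that they are optimal. Proofs are in Appendix B.

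### 4.1 Motivation

In the example of Liu et al. (2025), the optimal action has confidence $0.8$. A non-optimal action has confidence $0.2$ but occurs five times as often, so confidence weighting favors it.

Suppose we observe only a binary flag with these means. The weights $W(1)=4/3$ and $W(0)=-1/3$ have mean $1$ on optimal pairs and $0$ on non-optimal pairs. They remove the non-optimal data in expectation, however frequent those data are.

If the false-positive rate instead varies over $[0.19,0.21]$, exact cancellation is impossible. A small fraction of optimal pairs can now pass for a slightly more generous annotator. We measure this effect as follows.

### 4.2 Signed Weighting Imitation Learning

Let $\Lambda(Q,Q')=\int (dQ-dQ')^2/(dQ+dQ')$ be the triangular discrimination. It is jointly convex, and
$$\tfrac12\|Q-Q'\|_1^2\le\Lambda\le\|Q-Q'\|_1,\qquad \int\sqrt{dQ\,dQ'}\ge1-\Lambda/2. \tag{1}$$
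For $t\in(0,1]$, define the **detection modulus**
$$\Delta(t)=\inf_{Q_0,Q_0'\in K_0,\ Q_1\in K_1}\Lambda\big((1-t)Q_0+tQ_1,\ Q_0'\big). \tag{2}$$
Mixing both arguments with $Q_0$ gives $\Delta(\lambda t)\le\lambda\Delta(t)$ for $\lambda\le1$. In particular, $\Delta$ is nondecreasing and $\Delta(t)\le2t$.

Since $\Lambda$ is equivalent to squared Hellinger distance, $\Theta(1/\Delta(t))$ scores are necessary and sufficient to test $K_0$ against $(1-t)K_0+tK_1$ (Birgé, 1984). Dualizing (2) produces a weight with small bias and controlled variance.

**Theorem 4.1.** *If $\Delta(t)>0$, put $B=5t/\Delta(t)$. There is a function $W:\mathcal Y\to[-B,B]$ such that*
$$\begin{aligned}
0\le Q(W)\le t,&\qquad Q(W^2)\le Bt &&\text{for all }Q\in K_0,\\
Q(W)\ge1,&\qquad Q(W^2)\le2B\,Q(W)&&\text{for all }Q\in K_1.
\end{aligned}\tag{3}$$

SWIL runs a learner designed for clean demonstrations, answers its queries with $W$-weighted averages, and boosts the result.

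### 4.3 Theoretical Analysis

**Theorem 4.2 (upper bound).** *Fix any annotator and a $(k,\tau)$ SQ learner for the expert. For $N\ge2$ and $\delta\in(0,1)$, put $T=\lceil8\ln N\rceil$ and $t=\tau\eta\varepsilon/(3200T)$. If*
$$N\Delta(t)\ge\frac{10(k+1)T}{\tau}\ln\frac{2(k+1)T}{\delta},$$
*then SWIL attains error at most $\varepsilon$ with probability $1-\delta$, using $N$ scores and at most $T$ runs of the SQ learner.*

*For linear experts there is an absolute constant $C$ such that SWIL succeeds with probability $2/3$, in time $\mathrm{poly}(N,d,|\mathcal A|)$, whenever*
$$N\cdot\Delta\!\left(\frac{\eta\varepsilon}{Cd^3\log N}\right)\ge Cd^7\log^2N. \tag{4}$$

The main result is the converse.

**Theorem 4.3 (lower bound).** *Assume LWE and fix any annotator. Let $\eta,\varepsilon\le1/4$ depend on $d$, with $d^{-O(1)}\le\eta\varepsilon\le d^{-6}$. Suppose a $\mathrm{poly}(d)$-time learner uses at most $N$ scores and attains error at most $\varepsilon$ with probability $2/3$ on every instance with a linear expert and $|\mathcal A|\le1+1/\eta$. Then, for all large $d$,*
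$$N\cdot\Delta(d^6\eta\varepsilon)\ge\frac1{40}. \tag{5}$$
*This holds even if the learner draws unlabeled demonstrations, rolls out policies in the environment, and adaptively chooses which demonstrations are scored, each at most once. Under quasi-polynomial LWE, it also holds for quasi-polynomial-time learners.*

Thus, under LWE, **linear experts can be learned in time $\mathrm{poly}(d,|\mathcal A|,1/\eta,1/\varepsilon)$ if and only if $\Delta(t)\ge t^{O(1)}$ as $t\to0$.** If $\Delta(t)=t^{\kappa+o(1)}$, then $\kappa$ is the infimum of the exponents $\kappa'$ for which such a learner needs only $\mathrm{poly}(d)(\eta\varepsilon)^{-\kappa'}$ scores. Sufficiency follows from (4). For necessity, apply (5) with $\eta=1/4$ and $\eta\varepsilon=d^{-K}$. Take $K=7$ for the first claim and let $K\to\infty$ for the second.

In the hard instances, $p_{\rm non}$ is the occupancy measure of a policy, and the loss of return is exactly $\mathrm{err}(\pi)/(1-\gamma)$. The lower bound therefore applies to returns as well.

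We next ask whether negative weights are needed. A weight $h\ge0$ defines the distribution $p_h(dx)\propto Q_x(h)\,p(dx)$. This covers filtering by score and the reweighted distribution that 2IWIL aims to imitate.

**Theorem 4.4 (nonnegative weights).** *Assume LWE. Let $K_0=\{Q_0\}$ and $K_1=\{Q_1\}$, with $Q_1\le\kappa_0Q_0$ for a constant $\kappa_0$. Let $h\ge0$ satisfy $0<Q_0(h)<\infty$. No $\mathrm{poly}(d)$-time learner that sees the demonstrations only through samples from $p_h$ attains error $1/4$ with probability $2/3$ for all linear experts. This holds even with environment interaction, $|\mathcal A|\le d^4$, $\eta=1/|\mathcal A|$, and all $p(a|s)$ within a factor $1\pm1/d$ of uniform.*

If $Q_1\ne Q_0$, then $\Delta(t)=\Omega(t^2)$, so SWIL solves the same instances in polynomial time. For the confidences $r\in\{0.2,0.8\}$ of Section 4.1, the positive distribution $\propto rp$ identifies the optimal action as the most frequent one. The negative distribution $\propto(1-r)p$ identifies it as the least frequent one. Yet learning from either alone is intractable, while learning from both, with their class prior, is efficient. This gives a computational justification for the positive-negative principle behind PN-GAIL.

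### 4.4 Overall Algorithm

SWIL fixes $W$ and performs $T$ boosting rounds. Each round emphasizes the demonstrations on which the eventual vote is still undecided, and it uses fresh data for every query. The output is a plurality vote. Appendix A gives the pseudocode.

## 5 Examples

### 5.1 Finite Rating Scales

**Theorem 5.1.** *Let $\mathcal Y$ be finite and $K_0,K_1$ compact. Let $\mathcal Y_0$ be the union of the supports of the members of $K_0$. As $t\to0$, exactly one of the following holds.*

1. *Every member of $K_1$ puts mass outside $\mathcal Y_0$. Then $\Delta(t)=\Theta(t)$.*
2. *Case 1 fails, and $K_1$ misses the affine hull of $K_0$. Then $\Delta(t)=\Theta(t^2)$.*
3. *$K_1$ meets the affine hull of $K_0$. Then $\Delta(t)=0$ for all small $t$.*

Statistical learning only requires $K_1$ to miss $K_0$. Efficient learning requires it to miss the whole affine hull.

For instance, let a score count $M$ independent flags. Suppose each non-optimal pair has one of $L$ distinct false-positive rates in $(0,1)$, all below a common true-positive rate. The means of weights are exactly the polynomials of degree at most $M$ in the rate. Such a polynomial can vanish at the $L$ false-positive rates without vanishing identically if and only if $M\ge L$. So one flag per demonstration suffices statistically, whereas under LWE polynomial time requires exactly $M\ge L$.

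### 5.2 Robustness to Additive Noise

Fix $0<\alpha<\beta\le1$. Let the underlying confidence $r$ be chosen arbitrarily, possibly at random, in $[0,\alpha]$ for non-optimal pairs and in $[\beta,1]$ for optimal pairs. The learner sees $y=\mathrm{clip}_{[0,1]}(r+Z)$, with independent centered noise $Z$. Gaussian $Z$ is the perturbation tested by Liu et al. (2025).

**Theorem 5.2.** *For Laplace noise of any fixed positive scale, $\Delta(t)=\Theta(t^2)$. For Gaussian noise of any fixed positive variance,*
$$\log\frac1{\Delta(t)}=\Theta\!\left(\log\frac1t\cdot\log\log\frac1t\right).$$

Both annotators satisfy Proposition 3.1, by thresholding at $(\alpha+\beta)/2$. Nevertheless, under LWE only the heavier-tailed one permits polynomial-time learning. For Gaussian noise and $d^{-O(1)}\le\eta\varepsilon\le d^{-7}$, SWIL uses $(\eta\varepsilon)^{-O(\log\log(1/\eta\varepsilon))}$ scores. Under quasi-polynomial LWE, this exponent is optimal up to a constant among quasi-polynomial-time learners.

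## 6 Conclusion

For deterministic linear experts, and assuming LWE, the cost of efficient imitation is governed by the cost of detecting rare optimal scores. Signed weighting attains this cost for every known annotator, up to logarithms and polynomial factors in the dimension. The results are worst-case and do not analyze the training dynamics of PN-GAIL itself. Sharper dependence on $d$, stochastic experts and unknown annotator models remain open.

# Appendices

## A Algorithm

**Algorithm 1: SWIL**

1. Take $T,t$ from Theorem 4.2 and $W$ from Theorem 4.1. Put $\xi=\eta\varepsilon/(8T)$ and
$$\Phi_i(z)=\Pr[z+\mathrm{Bin}(T-i,3/4)\le T/2].$$
Each empirical mean $\widehat{\mathbb E}$ below uses a fresh batch of $n_0=\lfloor N/((k+1)T)\rfloor$ scored demonstrations.
2. For $i=1,\dots,T$:
   - Let $z_{i-1}(s,a)=|\{j<i:\pi_j(s)=a\}|$ and $U_i=\Phi_i(z_{i-1})-\Phi_i(z_{i-1}+1)\in[0,1]$.
   - Compute $\hat u=\widehat{\mathbb E}[W(y)U_i(x)]$.
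   - If $\hat u<2\xi$, let $\pi_i$ be any fixed policy.
   - Otherwise, obtain $\pi_i$ from the SQ learner, answering each query $f$ by $\widehat{\mathbb E}[W(y)U_i(x)f(x)]/\hat u$.
3. Return the plurality vote of $\pi_1,\dots,\pi_T$.

## B Derivations and Proofs

### B.1 Proof of Proposition 3.1

Convert each score to a bit that equals $1$ with probability $(1+h(y))/2$. At every $x$, this bit equals the optimality indicator with probability at least $(1+g)/2$.

On $k$ pairs, the classifier $\mathbf 1\{\pi_\theta(s)=a\}$ is determined by the signs of at most $k|\mathcal A|^2$ linear forms in $\theta$. There are $O(k|\mathcal A|^2)^d$ sign patterns, so the VC dimension is $V=O(d\log(d|\mathcal A|))$.

Under this noise condition, with the Bayes classifier in the class, empirical risk minimization has expected excess risk $O(V\log N/(gN))$ (Massart & Nédélec, 2006). The excess risk is at least $g$ times the $p$-mass on which the classifier differs from the optimality indicator. That mass is at least $\eta\,\mathrm{err}(\pi_\theta)$. Markov's inequality finishes the proof. ∎

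### B.2 Proof of Theorem 4.1

Write $\Delta=\Delta(t)$. Pointwise maximization gives
$$\Lambda(Q,Q')=\max_{|h|\le1}\ \big[Q(2h-h^2)-Q'(2h+h^2)\big].$$
The bracket is affine in $(Q,Q')$. In $h$, it is concave and upper semicontinuous on the weak-* compact unit ball of $L^\infty$. By the minimax theorem of Fan (1953), a single $h$ with $|h|\le1$ therefore satisfies
$$(1-t)l_0+tl_1-u_0\ge\Delta,\qquad l_i=\inf_{Q\in K_i}Q(2h-h^2),\quad u_0=\sup_{Q\in K_0}Q(2h+h^2).$$
With $S=l_1-l_0$, this reads $tS\ge\Delta+(u_0-l_0)$. Since $u_0\ge l_0$, we get $S\ge\Delta/t$ and $u_0-l_0\le tS$. Define
$$W=(2h-l_0)/S.$$
As $l_0\in[-3,1]$, we have $|W|\le5/S\le B$. Also $\mathrm{Var}_Q(W)\le4Q(h^2)/S^2$ for every $Q$.

For $Q\in K_0$,
$$l_0+Q(h^2)\le2Q(h)\le u_0-Q(h^2).$$
Hence $0\le Q(W)\le t$ and $2Q(h^2)\le tS$. Using $\Delta\le2$, we obtain $Q(W^2)\le2t/S+t^2\le4t^2/\Delta\le Bt$.

For $Q\in K_1$, the inequality $2Q(h)\ge l_1+Q(h^2)$ gives $Q(W)\ge1+Q(h^2)/S$. Hence $\mathrm{Var}_Q(W)\le4Q(W)/S\le BQ(W)$. Adding $Q(W)^2\le BQ(W)$ completes (3). ∎

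### B.3 Proof of Theorem 4.2

Define the finite measure
$$\nu(dx)=\mathbf 1\{x\text{ optimal}\}\,Q_x(W)\,p(dx).$$
By (3), $\nu\ge\eta\rho^*$. Since $N\Delta(t)\ge1$, its total mass is at most $B\le5tN$.

**Accuracy of the queries.** Fix $U(x)\in[0,1]$ and $f(x)\in[-1,1]$. Put $u=\nu(U)$ and $X=W(y)U(x)f(x)$. Theorem 4.1 gives
$$|\mathbb EX-\nu(Uf)|\le t,\qquad \mathbb EX^2\le B(t+2u),\qquad |X|\le B.$$
Let $\ell=\ln(2(k+1)T/\delta)$. The hypothesis implies $n_0\ge5\ell/(\tau\Delta(t))$, that is, $B\ell/n_0\le\tau t$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|\widehat{\mathbb E}X-\nu(Uf)|\le t+\sqrt{2\tau t(t+2u)}+\tfrac43\tau t\le5t+2\sqrt{\tau tu}\le\frac\tau8\max(\xi,u). \tag{6}$$
The last step uses $t=\tau\xi/400$. The batches are fresh, so (6) holds for all estimates with probability $1-\delta$. We work on this event.

If $\hat u<2\xi$, then (6) gives $u\le3\xi$. Otherwise it gives $u\ge\xi$, and each answer is within $(\tau u/4)/(7u/8)\le\tau$ of $\nu(U_if)/u$. In that case the SQ learner errs on at most a quarter of the measure $U_i\,d\nu$.

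**Boosting.** From $\Phi_{i-1}(z)=\frac34\Phi_i(z+1)+\frac14\Phi_i(z)$ we get
$$\Phi_i(z_i)-\Phi_{i-1}(z_{i-1})=U_i\cdot\big(\mathbf 1\{\pi_i(s)\ne a\}-\tfrac14\big).$$
In either case above, the $\nu$-integral of the right side is at most $3\xi$. Hoeffding's inequality gives $\Phi_0(0)\le e^{-T/8}\le1/N$. Summing over rounds,
$$\nu\{z_T\le T/2\}\le5t+3\xi T\le\eta\varepsilon.$$
The vote is correct on every optimal pair with $z_T>T/2$. Since $\nu\ge\eta\rho^*$, its error is at most $\varepsilon$.

**Linear experts.** We give an SQ learner with $\tau=d^{-5/2}/400$ and $k=O(d^4)$. It uses cutting planes, in the spirit of Cohen (1997). Maintain an ellipsoid $\{\theta+\Gamma b:\|b\|\le1\}$ containing the ball $\mathcal B$ of radius $2^{-d}$ around $\theta^*$. Start from the ball of radius $2$ around the origin.

Query the error of $\pi_\theta$. If the answer is at most $1/5$, return $\pi_\theta$, whose error is at most $1/4$. Otherwise its error is at least $1/6$.

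On a mistake $(s,a)$, put $v=\phi(s,a)-\phi(s,\pi_\theta(s))$ and $\hat v=\Gamma^\top v/\|\Gamma^\top v\|$. Put $\hat v=0$ elsewhere. On mistakes, $\langle\theta,v\rangle\le0$ and $\langle\theta',v\rangle\ge0$ for all $\theta'\in\mathcal B$. Thus $\langle b,\hat v\rangle\ge0$ whenever $\theta+\Gamma b\in\mathcal B$.

The $2d$ numbers $\mathbb E(\pm\hat v_j)_+^2$ sum to at least $1/6$. Query them all and choose the sign and index with the largest answer. Its true value is at least $1/(12d)-2\tau\ge1/(13d)$. The vector
$$g=\mathbb E[(\pm\hat v_j)_+\,\hat v]$$
therefore has norm at least $1/(13d)$, and $\langle b,g\rangle\ge0$ for the above $b$. With $d$ more queries we obtain $\hat g$ within distance $\tau\sqrt d$ of $g$. Consequently,
$$\langle b,\hat g\rangle\ge-\tau\sqrt d\ge-\|\hat g\|/(2d).$$
The part of the unit ball satisfying this inequality lies in an explicit ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/d)}$ (Grötschel et al., 1988, Section 3.3). We move to that ellipsoid. Since $\mathcal B$ is always retained, there are $O(d^3)$ iterations, each with $3d+1$ queries. Substituting $k$ and $\tau$, and using monotonicity of $\Delta$, gives (4). ∎

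### B.4 Fingerprints of the Optimal Action

Both lower bounds use the following construction. Let $n$ be large, let $L>60n^3$ be a polynomially bounded integer, and put $J=10Ln^3$. Draw $w\sim\chi_n^n$.

**States.** A state is $s=(s_0,\dots,s_n)$, with integer parts $z_i$ and fractional parts $f_i$. Its distribution $\mu_w$ is defined by the following independent draws.

- Each $z_i$ is a sum of $n$ uniform elements of $\{1,\dots,4L\}$. To $z_0$ we also add a uniform integer from $[-2J,2J]$.
- The $f_1,\dots,f_n$ are uniform in $[0,1)$, and $f_0=e-\sum_{i\ge1}w_if_i\bmod1$, where $e$ is uniform in $[-\frac14,\frac14]$.

Then
$$s_0+\sum_{i\ge1}w_is_i=j(s)+e \tag{7}$$
for an integer $j(s)$. Without the extra summand in $z_0$, this integer has absolute value at most $(1+n^2)(4Ln+1)+1\le J$. Hence $|j(s)|\le3J$, and each integer in $[-J,J]$ has probability exactly $1/(4J+1)$.

**The expert.** For a set $I$ of integers in $[-3J,3J]$, let $\mathcal A=I\cup\{\bot\}$. Put $\pi^*(s)=j(s)$ if $j(s)\in I$, and $\pi^*(s)=\bot$ otherwise. We use either all integers in $[-3J,3J]$ or a nonempty subset of $[-J,J]$. In both cases $\omega=\Pr[j(s)\in I]$ is independent of $w$ and at least inverse polynomial.

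Give $\bot$ the value $0$, and give $a\in I$ the value
$$\tfrac14-\Big(s_0-a+\sum_{i\ge1}w_is_i\Big)^2.$$
This is at least $3/16$ if $a=j(s)$ and at most $-5/16$ otherwise. It is linear in $\phi(s,a)=(1,\tilde s\otimes\tilde s)$, where $\tilde s=(s_0-a,s_1,\dots,s_n)$ and $\phi(s,\bot)=0$. All norms are polynomially bounded, so the normalized margin is inverse polynomial. Thus $\pi^*$ is linear in dimension $(n+1)^2+1$. Given $d$, we take the largest $n$ for which this is at most $d$, and pad with zeros.

**The environment.** At each step the state is drawn afresh from $\mu_w$, whatever the action. The reward is $\mathbf 1\{a=\pi^*(s)\}$. Interaction therefore supplies only independent samples from $\mu_w$.

**Fingerprints.** A *fingerprinted state* is a triple $(s,P,m)$, where $s\sim\mu_w$, $P$ is an independent uniform prime in $[L,2L]$, and $m=j(s)\bmod P$. An action $a\in I$ *matches* if $a\equiv m\pmod P$.

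An optimal action in $I$ always matches. If $a\ne j(s)$, then $0<|a-j(s)|\le6J<L^2$, so at most one of these primes divides $a-j(s)$. By the prime number theorem,
$$\Pr[a\text{ matches}\mid s]\le\psi:=\frac1{\#\{\text{primes in }[L,2L]\}}=O\!\left(\frac{\log L}L\right)\le\frac nL. \tag{8}$$

**Lemma B.1.** *Assume LWE. No polynomial-size circuit, given independent fingerprinted states, outputs a policy of error at most $\omega/4$ with probability at least $1/2$ for infinitely many $n$. The probability includes the draw of $w$. The quasi-polynomial analogue holds under quasi-polynomial LWE.*

*Proof.* We turn each challenge sample $(u,b)\in\mathbb Z_q^n\times\mathbb Z_q$ into a triple. Draw $P$ and $e$ as above, $m$ uniformly from $\mathbb Z_P$, and $v$ uniformly from $[0,1)^n$. Set
$$\bar s_i=P(u_i+v_i)/q\quad(i\ge1),\qquad \bar s_0=m+e-Pb/q\bmod P.$$
Now *lift* $\bar s$ to $s$. Keep each fractional part, and draw each integer part from the law of $z_i$ conditioned on $z_i\equiv\lfloor\bar s_i\rfloor\pmod P$. Output $(s,P,m)$. This procedure does not use $w$. The conditional laws have polynomial support, and the bits read by a circuit can be sampled with exponentially small error.

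*LWE samples.* If $b=\langle u,w\rangle+e'\bmod q$, then
$$\bar s_0\equiv m+e+\zeta-\sum_{i\ge1}w_i\bar s_i\pmod P,\qquad \zeta=\frac{P(\langle w,v\rangle-e')}q.$$
Here $|\zeta|\le4Ln^2/q$. Since $e$ is independent and uniform on an interval of length $1/2$, deleting $\zeta$ costs at most $8Ln^2/q$ in total variation. After deletion, and given $P$, the variables $\bar s_1,\dots,\bar s_n,m,e$ are independent and uniform, and they determine $\bar s_0$ through the displayed relation.

Compare this with a true fingerprinted state. A uniform element of $\{1,\dots,4L\}$ is a mixture that, with weight at least $1/2$, is exactly uniform modulo $P$. So each $z_i\bmod P$ is within $2^{-n}$ of uniform. If these residues were exactly uniform, then $z_0$ would make $j(s)\bmod P$ uniform and independent of $e$ and of the other coordinates. By (7), the pair $(s\bmod P,\ j(s)\bmod P)$ would then have exactly the law just described. Finally, $j(s)\bmod P$ is a function of $s\bmod P$, and the lift is the true conditional law of $s$ given $s\bmod P$.

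Each simulated triple is therefore within $8Ln^2/q+(n+1)2^{-n}$ of a true one.

*Uniform samples.* If $b$ is uniform, then $Pb/q$ can be coupled to within $P/q$ of a uniform point of $[0,P)$. The variable $e$ absorbs this shift at cost at most $4L/q$. After that change, $m$ is uniform given $(s,P)$.

*The test.* Run the supposed circuit to obtain $\pi$. On $\lceil n/\omega^2\rceil$ fresh triples, average
$$X=\mathbf 1\{\pi(s)\in I\}\big(\mathbf 1\{\pi(s)\equiv m\bmod P\}-1/P\big),$$
and accept if the average exceeds $\omega/16$. If $m$ is uniform given $(s,P)$, then $\mathbb EX=0$ for every $\pi$. For true triples and $\mathrm{err}(\pi)\le\omega/4$,
$$\mathbb EX\ge\frac{3\omega}4-\frac12\cdot\frac{5\omega}4=\frac\omega8.$$
If $M$ triples are used in total, take a prime $q\in[MLn^3,2MLn^3]$. The simulation errors then sum to $o(1)$. By Hoeffding's inequality, the test has advantage at least $1/2-o(1)$. Its size and modulus are polynomial in $n$ and in the size of the circuit, which contradicts the corresponding assumption. ∎

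### B.5 Proof of Theorem 4.3

Put $t=d^6\eta\varepsilon$. Since $d\ge n^2$, we have $n^{12}\eta\varepsilon\le t\le1$.

**Parameters.** We distinguish two cases.

- If $\varepsilon\ge n^{-5}$, take $L=\lfloor1/(61n^3\eta)\rfloor$ and let $I$ be all integers in $[-3J,3J]$. Here $\eta\le n^{-7}$, so $L>60n^3$. We have $|I|\le1/\eta$ and $\omega=1$, and $\bot$ is never optimal. By (8), $2\psi\le244n^4\eta\le244n^9\eta\varepsilon\le t$.
- If $\varepsilon<n^{-5}$, take $L=\lfloor1/(400n^3\eta\varepsilon)\rfloor>60n^3$ and $I=\{1,\dots,\lfloor1/\eta\rfloor\}$. Then $1/(80\eta\varepsilon)\le J\le1/(40\eta\varepsilon)$. So $I\subset[-J,J]$ and $\omega\ge1/(10\eta J)\ge4\varepsilon$. By (8), $\psi\le800n^4\eta\varepsilon$, which gives $2\psi\le t$ and $|I|\psi\le1/2$.

In both cases, $|I|\le1/\eta$, $\omega\ge4\varepsilon$ and $2\psi\le t$.

**The demonstrator.** Draw a fingerprinted state. If no action matches, play $\bot$ with probability $1/2$. In all remaining cases, play a uniform action from $I$. Let $p$ be the law of $(s,a)$.

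If $\pi^*(s)\in I$, it is played with probability $1/|I|\ge\eta$, and $\bot$ is never played. If $\pi^*(s)=\bot$, it is played with probability at least $(1-|I|\psi)/2\ge1/4\ge\eta$. The state marginal is $\mu_w$. Hence $p=\eta\rho^*+(1-\eta)p_{\rm non}$, where $p_{\rm non}$ is the occupancy measure of a stochastic policy.

Given any triple, each $a\in I$ is played with probability between $1/(2|I|)$ and $1/|I|$. By (8) and Bayes' rule, each demonstrated non-optimal pair $x$ satisfies
$$\Pr[a\text{ matches}\mid x]\le2\psi\le t.$$
Write this probability as $\lambda_xt$, with $\lambda_x\in[0,1]$.

**The scores.** Suppose that $N\Delta(t)<1/40$ for infinitely many $d$. Choose $Q_0,Q_0'\in K_0$ and $Q_1\in K_1$ with
$$\Lambda\big((1-t)Q_0+tQ_1,\ Q_0'\big)\le\frac1{40N}.$$
The simulator draws a score from $Q_1$ if the action matches or equals $\bot$, and from $Q_0$ otherwise. On optimal pairs, the score law is exactly $Q_1$. On a non-optimal pair, it is
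$$\tilde Q_x=(1-\lambda_x)Q_0+\lambda_x\big((1-t)Q_0+tQ_1\big).$$
Define a valid instance by using $Q_1$ on optimal pairs and
$$Q_x=(1-\lambda_x)Q_0+\lambda_xQ_0'\in K_0$$
on non-optimal pairs. Convexity gives $\Lambda(\tilde Q_x,Q_x)\le1/(40N)$.

**Comparing the two experiments.** Unlabeled demonstrations and environment states have the same law in the simulation and in this instance. Draw them all in advance, and condition on them and on the learner's coins. Distinct demonstrations use independent triples, so their scores remain independent.

By (1), at each request the two conditional laws of the next score have Hellinger affinity at least $1-1/(80N)$. Integrating out the scores from last to first, the full transcripts have affinity at least $(1-1/(80N))^N\ge1-1/80$, even with adaptive requests. Their total variation distance is at most
$$\sqrt{1-(1-1/80)^2}<1/6.$$
The learner therefore attains error $\varepsilon\le\omega/4$ in the simulation with probability at least $1/2$.

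Besides fingerprinted states, the simulator needs only $N$ draws from each of $Q_0$ and $Q_1$. These are independent of $w$ and of the triples. By averaging, their encodings can be fixed inside the circuit without lowering the success probability. This contradicts Lemma B.1. ∎

### B.6 Proof of Theorem 4.4

Take $L=d^2$, let $I$ be all integers in $[-3J,3J]$, and delete $\bot$. Then $\omega=1$ and $A=|I|\le d^4$ for large $d$. Put $\kappa=Q_1(h)/Q_0(h)\in[0,\kappa_0]$ and $Z=A-1+\kappa$.

Given a fingerprinted state, let $k\le A/L+1$ be the number of matching actions. Play each of them with probability $\kappa/Z$, and each other action with probability $c_k/Z$, where
$$c_k=\frac{Z-k\kappa}{A-k}=1-\frac{(k-1)(\kappa-1)}{A-k}=1\pm O(1/L).$$
Let $\sigma(a|s)$ be the resulting action law. Then $Z\sigma(\pi^*(s)|s)=\kappa$. By (8), every other action has $Z\sigma(a|s)=1\pm O(\log L/L)$, and these $A-1$ numbers sum to $A-1$.

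Define a demonstrator with state marginal $\mu_w$ by
$$p(\pi^*(s)|s)=1/A,\qquad p(a|s)=Z\sigma(a|s)/A\quad(a\ne\pi^*(s)).$$
It is a valid instance with $\eta=1/A$, and it is within a factor $1\pm1/d$ of uniform. Reweighting multiplies optimal pairs by $\kappa$ relative to the others, so $p_h(ds,a)=\mu_w(ds)\sigma(a|s)$ exactly. Thus fingerprinted states simulate both $p_h$ and the environment, and Lemma B.1 applies. ∎

### B.7 Proof of Theorem 5.1

Every element of $\mathrm{aff}(K_0)$ is supported on $\mathcal Y_0$, so the cases are exclusive.

In case 1, the scores outside $\mathcal Y_0$ contribute $tQ_1(\mathcal Y\setminus\mathcal Y_0)$ to (2). This is $\Omega(t)$ by compactness, and always $\Delta(t)\le2t$.

In case 2,
$$\|(1-t)Q_0+tQ_1-Q_0'\|_1=t\,\Big\|Q_1-\frac{Q_0'-(1-t)Q_0}t\Big\|_1\ge t\cdot\mathrm{dist}(K_1,\mathrm{aff}(K_0)).$$
The distance is positive, so (1) gives $\Delta(t)=\Omega(t^2)$. For the reverse bound, take $Q_1\in K_1$ supported in $\mathcal Y_0$, and take $Q_0=Q_0'$ with support exactly $\mathcal Y_0$. Then
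$$\Delta(t)\le t^2\sum_{y\in\mathcal Y_0}\frac{(Q_1(y)-Q_0(y))^2}{Q_0(y)}.$$

In case 3, take $Q_1\in K_1\cap\mathrm{aff}(K_0)$ and $Q_0$ in the relative interior of $K_0$. Then $(1-t)Q_0+tQ_1\in K_0$ for all small $t$. ∎

### B.8 Proof of Theorem 5.2

Write $\mathbb E_r$ for expectation under confidence $r$. Constants may depend on $\alpha$, $\beta$ and the noise scale.

**Laplace noise.** For scale $b$, put $c=e^{(\beta-\alpha)/b}-1$ and
$$h(y)=c\,\mathbf 1\{y\ge\beta\}-\mathbf 1\{\alpha<y<\beta\}.$$
If $r\le\alpha$, the unclipped density above $\alpha$ is proportional to $e^{-y/b}$, so $\mathbb E_rh=0$. If $r\ge\beta$, then $\Pr[y\ge\beta]\ge1/2$ and $\Pr[\alpha<y<\beta]\le c/(2(1+c))$. Hence $\mathbb E_rh\ge c^2/(2(1+c))$. Testing against $h$ and using (1) gives $\Delta(t)=\Omega(t^2)$.

The likelihood ratio between any two confidences is at most $e^{1/b}$. Taking $Q_0'=Q_0$ in (2) therefore gives $\Delta(t)=O(t^2)$.

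**Gaussian noise, lower bound on $\Delta$.** Let the variance be $\sigma^2$. Let $b_k(y)\propto y^k(1-y)^k$ be a probability density on $[0,1]$. Define
$$h(y)=(-\sigma^2)^k\,e^{y^2/(2\sigma^2)}\,b_k^{(k)}(y)\quad(0<y<1),\qquad h(0)=h(1)=0.$$
The coefficients of $b_k$ are $e^{O(k)}$, so $\|h\|_\infty\le e^{O(k\log k)}$. Integrating by parts $k$ times, with vanishing boundary terms, gives
$$\mathbb E_rh=r^kG(r),\qquad G(r)=\frac{e^{-r^2/(2\sigma^2)}}{\sqrt{2\pi\sigma^2}}\int_0^1b_k(y)e^{ry/\sigma^2}dy.$$
On $[0,1]$ we have $0<g_1\le G\le g_2$, with constants independent of $k$.

Choose $k=O(\log(1/t))$ such that $tg_1\beta^k\ge2g_2\alpha^k$. The means of $h$ under the two distributions in (2) then differ by at least $g_2\alpha^k$. By (1),
$$\Delta(t)\ge\tfrac12\big(g_2\alpha^k/\|h\|_\infty\big)^2\ge e^{-O(k\log k)}.$$

**Gaussian noise, upper bound on $\Delta$.** We match moments, as in Cai & Low (2011). Put $D=2e/\alpha$, $k=\lfloor\log(1/t)/\log D\rfloor$ and $r_i=i\alpha/k$ for $0\le i\le k$. Let $c_i$ be the Lagrange coefficients for evaluation at $\beta$ from these nodes. They sum to $1$, and
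$$\sum_i|c_i|\le\Big(\frac k\alpha\Big)^k\sum_i\frac1{i!\,(k-i)!}\le D^k\le\frac1t.$$
Thus the negative part of $t\sum_ic_i\delta_{r_i}$ has mass at most $1-t$. We can therefore choose a probability measure $\mu$ on $[0,\alpha]$ such that
$$\mu'=(1-t)\mu+t\sum_ic_i\delta_{r_i}$$
is also a probability measure on $[0,\alpha]$.

Now $(1-t)\mu+t\delta_\beta-\mu'=t\lambda$, where $\lambda=\delta_\beta-\sum_ic_i\delta_{r_i}$. The signed measure $\lambda$ is supported in $[0,1]$, has norm at most $2D^k$, and annihilates all polynomials of degree at most $k$. Expand the likelihood ratio of $\mathcal N(r,\sigma^2)$ to $\mathcal N(0,\sigma^2)$ in Hermite polynomials. Cauchy–Schwarz and orthogonality give
$$\|\lambda*\mathcal N(0,\sigma^2)\|_1^2\le\sum_{j>k}\frac{\big(\int r^j\,d\lambda\big)^2}{\sigma^{2j}j!}\le4D^{2k}\sum_{j>k}\frac{\sigma^{-2j}}{j!}=e^{-\Omega(k\log k)}.$$
Clipping cannot increase this norm. Let $Q_0$, $Q_1$ and $Q_0'$ be the score laws generated by $\mu$, $\delta_\beta$ and $\mu'$. By (1), $\Delta(t)\le e^{-\Omega(k\log k)}$. Since $k=\Theta(\log(1/t))$, the theorem follows. ∎
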